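# Nearly Tight Bounds for Differentially Private PageRank Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

InstantEmbedding represents a node by hashing the logarithm of its Personalized PageRank (PPR) vector. Epasto, Mirrokni, Perozzi, Tsitsulin and Zhong gave a differentially private (DP) version. On $n$-node graphs of minimum degree $D$, their noise level yields similarity error $O(\sqrt n/(\varepsilon D^2))$, which is informative only when $D\gtrsim n^{1/4}$.

We determine how far this can be improved, among all embeddings that can be compared across graphs given a public seed. Assume a constant teleport probability, $\varepsilon\le1$, $0<\delta\le\varepsilon^2/n$, and $n\ge CD^3$ for a large constant $C$. Under joint $(\varepsilon,\delta)$-DP against coalitions of $t$ users, the optimal error is
$$\min\Big\{1,\ \frac{\sqrt{\min\{t,D\}}}{\varepsilon D}\Big\},$$
up to a factor $O(\log(2/\delta))$. For constant $\varepsilon$ and inverse-polynomial $\delta$, polylogarithmic degree therefore suffices, even to publish the embeddings of all nodes. For $t=1$ we also attain the rate with pure DP, in exponential time and up to a factor $O(\sqrt{\log n})$. For $t=1$ and $\varepsilon\ge D^{-1/2}$ we find the $(\varepsilon,\delta)$-DP rate, up to logarithms, for all $D\le n/C$. It has four regimes.

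## 1 Introduction

Node embeddings turn a graph into short vectors whose inner products measure similarity. InstantEmbedding [2] starts from the PPR vector $p_s$ of a node $s$, forms the *features*
$$\phi_s(v)=\max\{\ln(n\,p_s(v)),0\},$$
and hashes them into $k$ coordinates. Inner products of the hashed vectors, divided by $n$, estimate the similarity $\langle\phi_s,\phi_{s'}\rangle/n\in[0,1]$. Each vector is computed separately, so vectors from different runs, or different snapshots of a graph, remain comparable.

Epasto et al. [1] initiated the study of private PPR, with this embedding as their main application. They compute an approximate PPR vector of $\ell_1$ sensitivity $\sigma$, and add Laplace noise of scale about $\sigma n/\varepsilon$ to each embedding coordinate. For minimum degree $D$ they take $\sigma=\Theta(1/D^2)$ under joint DP, where a user's own edges need not be hidden from that user, and $\sigma=\Theta(1/D)$ under edge-level DP. For constant $\varepsilon$, the noise on one coordinate exceeds the length of the whole feature vector unless $D\gtrsim n^{1/4}$ or $D\gtrsim n^{1/2}$, respectively. Their sparsified variant adds less noise, but it discards PPR entries below roughly $\sigma$, whereas the features depend on entries as small as $1/n$.

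Two questions remain. First, the sensitivity examples in [1] concern PPR itself, and do not show that the factor $n$ is needed for embeddings. Second, the guarantee of [1] covers one user's output, while training a classifier pools many outputs. What does pooling cost?

Wei, Chien and Li [3] improved private PPR ranking through noisy diffusion, and other work privatizes embeddings obtained by training, for example [4]. We are not aware of earlier matching bounds for private PPR embeddings.

### 1.1 Our results and outline of the paper

We measure root-mean-square similarity error. The two nodes being compared may come from different graphs, embedded with the same public seed (Definition 2.1). Privacy must hold on all graphs, and accuracy on graphs of minimum degree at least $D$. Throughout, $0<\varepsilon\le1$, the teleport probability is constant, and $C$ is a sufficiently large constant. The lower bounds assume $0\le\delta\le\varepsilon^2/n$.

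**Sparse graphs.** For $n\ge CD^3$, privacy against coalitions of $t$ users forces error $\Omega(\eta_t)$, where
$$\eta_t=\min\Big\{1,\frac{\sqrt{\min\{t,D\}}}{\varepsilon D}\Big\}.$$
This holds for every output size, decoder and running time (Theorem 5.1).

For $\delta>0$, a polynomial-time algorithm achieves $O(\eta_t\log(2/\delta))$ (Theorem 4.3). When $t\ge D$, its entire output is edge-level DP. Thus joint DP gives essentially no advantage over publishing all embeddings once $D$ users collude.

In the exact privacy model of [1], namely $t=1$ and $\delta=0$, an exponential-time algorithm achieves $O(\sqrt{\log n}/(\varepsilon D))$ (Theorem 4.4).

**Denser graphs.** For $t=1$, $\delta>0$, $\varepsilon\ge D^{-1/2}$ and $n\ge CD$, the optimal error is $\psi(n,D)/\varepsilon$, up to factors logarithmic in $n$ and $1/\delta$:

| Degree | $D\le n^{1/3}$ | $n^{1/3}\le D\le n^{2/5}$ | $n^{2/5}\le D\le n^{1/2}$ | $D\ge n^{1/2}$ |
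|---|---|---|---|---|
| $\psi(n,D)$ | $1/D$ | $\sqrt n/D^{5/2}$ | $1/\sqrt n$ | $\sqrt n/D^2$ |

The noise level of [1] is optimal in the last regime and can be improved in the other three.

**A single graph.** The lower bounds above use comparisons across graphs. Under edge-level DP this is unnecessary. For $n\ge CD^2$, publishing the similarities within one graph already requires error $\Omega(\min\{1,1/\sqrt{\varepsilon D}\})$ (Theorem 6.1). For constant $\varepsilon$, this matches our algorithm up to the factor $\log(2/\delta)$.

Section 3 bounds the Euclidean sensitivity of the features. Section 4 shows that the random signs in the hash allow Laplace noise to be calibrated to this sensitivity. Adding noise to a random projection is a known approach [5]. For pure DP we use the likelihood envelope of Fitzsimons [6], which is related to the extension theorem of Borgs et al. [7].

Section 5 contains the hard graphs. Their analysis adapts the independence-testing approach of Hadar et al. [8] to coalitions. The closest privacy lower bound we know is that of McGregor et al. [9] for two-party inner products. Section 6 uses reconstruction from Hadamard queries, following [10, 11].

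## 2 Preliminaries

Graphs are simple and undirected, on $V=[n]$, and $1\le D<n$ is an integer. We write $A$ for the adjacency matrix, $d(v)$ for the degree of $v$, and $\Lambda$ for the diagonal degree matrix. $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$ and variance $2b^2$. All constants, including $C$, depend at most on the teleport probability $\alpha\in(0,1)$.

### 2.1 Personalized PageRank and Embeddings

Put $\beta=(1-\alpha)/(1+\alpha)$. The lazy-walk PPR vector of [1] is the row vector satisfying $p_s=(1-\beta)e_s+\beta p_s\Lambda^{-1}A$. For $v\ne s$,
$$p_s(v)=\beta\sum_{u\sim v}\frac{p_s(u)}{d(u)}\le\max_{u\sim v}\frac1{d(u)}.\tag{1}$$

For a vector $p\ge0$ with $\|p\|_1\le1$, define $\phi(p)(v)=\ln\max\{np(v),1\}$. Its entries lie in $[0,\ln n]$. Also $\|\phi(p)\|_2^2\le n$, because $\ln^2x\le x$ for $x\ge1$. Write $\phi_s^G$ for the features of $s$ in $G$, and
$$K(G,s;G',s')=\langle\phi_s^G,\phi_{s'}^{G'}\rangle/n\in[0,1].$$

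**Definition 2.1 (Embedding scheme).** A scheme consists of a public random seed $R$ independent of the graph, a randomized algorithm mapping $(G,R)$ to outputs $(w_s)_{s\in V}$, and a decoder $\mathrm{Dec}$. Let $w,w'$ come from runs on $G,G'$ that share only the seed. The *error* of the scheme is the maximum of
$$\Big(\mathbb E\big[(\mathrm{Dec}(w_s,w'_{s'},R)-K(G,s;G',s'))^2\big]\Big)^{1/2}$$
over nodes $s\ne s'$ and graphs $G,G'$ of minimum degree at least $D$.

The outputs can be arbitrary objects. In our algorithms they are independent given the graph and seed, so our accuracy guarantees also hold for two nodes of a single run.

### 2.2 Differential Privacy

Two laws are *$(\varepsilon,\delta)$-close* if every event has probability under either law at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A chain of $m$ such steps gives $(m\varepsilon,me^{m\varepsilon}\delta)$-closeness. This is *group privacy*.

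**Definition 2.2.** A scheme is *$t$-joint $(\varepsilon,\delta)$-DP* if the following holds for every set $U$ of at most $t$ nodes. On any two graphs differing in one edge with no endpoint in $U$, the laws of $(R,(w_s)_{s\in U})$ are $(\varepsilon,\delta)$-close. It is *edge-level $(\varepsilon,\delta)$-DP* if the laws of $(R,(w_s)_{s\in V})$ are $(\varepsilon,\delta)$-close on any two graphs differing in one edge.

The case $t=1$ is the joint DP of [1], and $t=n$ is the edge version of the definition of Kearns et al. [12]. The adversary sees the seed. When $\delta>0$, probabilities include the choice of the seed, so the graph must not be chosen as a function of it.

Some restriction like Definition 2.1 is necessary when $t=1$. If accuracy were required only within one run, we could pad the feature vectors to equal length using separate coordinates, and apply one secret random rotation. All similarities would be exact, and each output alone would reveal nothing.

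## 3 Warm-Up: Euclidean Sensitivity of the Features

To obtain privacy on every graph, we round small degrees up. Let $\bar d(v)=\max\{d(v),D\}$, and let $\bar\Lambda$ be the corresponding diagonal matrix. Define
$$T=\bar\Lambda^{-1}A,\qquad P=(1-\beta)(I-\beta T)^{-1}.$$
Row $s$ of $P$, denoted $\bar p_s$, is nonnegative and has sum at most one. It equals $p_s$ when the minimum degree is at least $D$. As in (1), off-diagonal entries of $P$ are at most $1/D$. The power series for $P$ shows that $\bar\Lambda P$ is symmetric.

From now on, $\sigma=2/(\alpha D^2)$.

**Lemma 3.1.** Add an edge $\{x,y\}$ to any graph, and mark the new quantities by primes. For every $s$,
$$\|\bar p'_s-\bar p_s\|_1\le\frac1\alpha\Big(\frac{P_{sx}}{\bar d(x)}+\frac{P_{sy}}{\bar d(y)}\Big).\tag{2}$$
The right side is at most $\sigma$ if $s\notin\{x,y\}$, and its sum over all $s$ is at most $\sigma D$. Moreover, $|\bar p'_s(v)-\bar p_s(v)|\le2\sigma/D$ if $s,v\notin\{x,y\}$.

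*Proof.* The resolvent identity gives
$$P'-P=\frac\beta{1-\beta}P(T'-T)P',\qquad \frac\beta{1-\beta}\le\frac1{2\alpha}.$$
Only rows $x$ and $y$ of $T'-T$ are nonzero. If $d(x)<D$, row $x$ has the single nonzero entry $1/D$, in column $y$. If $d=d(x)\ge D$, it has entry $1/(d+1)$ in column $y$ and $d$ entries equal to $-1/(d(d+1))$. In both cases its $\ell_1$ norm is at most $2/\bar d(x)$, and its entries outside column $y$ have magnitude at most $1/D^2$. Row $y$ is analogous. Since $P'$ is substochastic, (2) follows.

The bound $\sigma$ follows from $P_{sx},P_{sy}\le1/D$. The bound on the sum follows from $P_{sx}/\bar d(x)=P_{xs}/\bar d(s)\le P_{xs}/D$.

Finally, let $s,v\notin\{x,y\}$ and $\nu=\bar p_s(T'-T)$. Then $\|\nu\|_1\le4/D^2$ and $|\nu(v)|\le2/D^3$. Hence $|(\nu P')(v)|\le|\nu(v)|+\|\nu\|_1/D\le6/D^3$, which gives the last claim. ∎

The inequality $|\phi(p)(v)-\phi(p')(v)|\le\ln(1+n|p(v)-p'(v)|)$ appears in the proof of the embedding theorem of [1]. We combine it with $\ln(1+z)\le\min\{z,\sqrt z\}$. In particular,
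$$\|\phi(p)-\phi(p')\|_2^2\le n\|p-p'\|_1.\tag{3}$$

**Corollary 3.2.** In the setting of Lemma 3.1, put $\Delta_s=\phi(\bar p'_s)-\phi(\bar p_s)$. Then $\sum_{s\in V}\|\Delta_s\|_2^2\le\sigma nD$. For $s\notin\{x,y\}$,
$$\|\Delta_s\|_2^2\le\min\big\{\sigma n,\ (\sigma n)^2,\ 2\ln^2n+2\sigma^2n^2/D\big\}.\tag{4}$$

*Proof.* The sum bound and the first term follow from (3). The second term follows from $\|\Delta_s\|_1\le\sigma n$. For the third, coordinates $x,y$ contribute at most $2\ln^2n$, and the others contribute at most $n^2\cdot(2\sigma/D)\cdot\sigma$. ∎

## 4 Private Embeddings with Less Noise

The seed consists of independent uniform values $h(v)\in[k]$ and $\xi_v\in\{\pm1\}$ for $v\in V$. Let $H$ be the $n\times k$ matrix with $H_{v,h(v)}=\xi_v$ and zeros elsewhere. Our algorithm has the same form as that of [1]. The gain comes from the analysis of the noise scale.

> **Algorithm 1: NoisySketch$(G,D,b)$**
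>
> 1. Set $k=\lceil n/b^2\rceil$ and obtain $H$ from the seed.
> 2. Compute $\bar p_s$ for every node $s$.
> 3. Output $w_s=\phi(\bar p_s)H+Y_s$, where all entries of all $Y_s$ are independent $\mathrm{Lap}(b)$.
>
> **Decoder:** return $\langle w_s,w'_{s'}\rangle/n$, clipped to $[0,1]$.

**Lemma 4.1 (Accuracy).** Algorithm 1 has error at most $\min\{1,4b/\sqrt n\}$.

*Proof.* Clipping bounds the error by one and never increases it. So assume $\eta=b/\sqrt n\le1$ and ignore clipping. For feature vectors $\phi,\phi'$, the hashing error is
$$\sum_{u<v}\xi_u\xi_v\mathbf 1[h(u)=h(v)]\big(\phi(u)\phi'(v)+\phi(v)\phi'(u)\big).$$
Its second moment is at most $2n^2/k$. Each of the two signal–noise products has second moment at most $2b^2n$, and the noise–noise product has second moment $4kb^4$. These four terms are centered and uncorrelated. The mean squared error is therefore at most $2/k+4\eta^2+4k\eta^4\le14\eta^2$. ∎

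Laplace noise usually requires an $\ell_1$ sensitivity bound. After hashing, a Euclidean bound suffices, even though the hash is published.

**Lemma 4.2.** Let $\Phi,\Phi'$ be matrices of the same shape with $n$ columns. Let $\mu,\mu'$ be the densities of $(R,\Phi H+Y)$ and $(R,\Phi'H+Y)$, where $Y$ has independent $\mathrm{Lap}(b)$ entries. For $\lambda>1$, put
$$a=\lambda^2\|\Phi-\Phi'\|_F^2/b^2,\qquad M_\lambda=\int\mu^\lambda(\mu')^{1-\lambda}.$$
If the matrices have one row, then $M_\lambda\le e^{a/2}$. For any number of rows, $M_\lambda\le(1-a)^{-1/2}$ whenever $a<1$.

*Proof.* For two $\mathrm{Lap}(b)$ laws whose centers are $bu\ge0$ apart, the corresponding integral is [13]
$$\frac{\lambda e^{(\lambda-1)u}+(\lambda-1)e^{-\lambda u}}{2\lambda-1}.$$
Convexity gives $e^{(\lambda-1)u}\le\frac{2\lambda-1}{2\lambda}e^{\lambda u}+\frac1{2\lambda}e^{-\lambda u}$, so this integral is at most $\cosh(\lambda u)$.

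Let $\Delta=\Phi-\Phi'$, and introduce independent uniform signs $\tau_{s,i}$. Then
$$M_\lambda\le\mathbb E\prod_{s,i}\cosh\frac{\lambda(\Delta H)_{si}}b
=\mathbb E\exp\Big(\frac\lambda b\sum_v\xi_v\sum_s\tau_{s,h(v)}\Delta_{sv}\Big).$$
For each nonzero column $v$ of $\Delta$, let $c_v$ be its Euclidean norm and put $Z_v=c_v^{-1}\sum_s\tau_{s,h(v)}\Delta_{sv}$. Averaging over $\xi$ and using $\cosh z\le e^{z^2/2}$ gives
$$M_\lambda\le\mathbb E\exp\Big(\frac{\lambda^2}{2b^2}\sum_vc_v^2Z_v^2\Big).$$
With one row, $Z_v^2=1$, which proves the first claim.

In general, Jensen's inequality bounds the last expression by $\max_v\mathbb Ee^{aZ_v^2/2}$. For an independent standard Gaussian $\Gamma$,
$$\mathbb Ee^{aZ_v^2/2}=\mathbb Ee^{\sqrt a\,\Gamma Z_v}\le\mathbb Ee^{a\Gamma^2/2}=(1-a)^{-1/2}.\qquad∎$$

**Theorem 4.3 (Approximate DP).** Let $0<\delta<1$. With a suitable $b$, Algorithm 1 runs in polynomial time and gives either of the following guarantees.

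1. It is $t$-joint $(\varepsilon,\delta)$-DP with error $O(\eta_t\log(2/\delta))$. If $t\ge D$, it is also edge-level $(\varepsilon,\delta)$-DP.
2. It is $1$-joint $(\varepsilon,\delta)$-DP with error $O(\psi(n,D)\log n\log(2/\delta)/\varepsilon)$.

*Proof.* For part 1 let $S^2=\sigma n\min\{t,D\}$. For part 2 let $S^2$ be the right side of (4). By Corollary 3.2, changing a protected edge changes the feature matrix of the observed nodes by at most $S$ in Frobenius norm.

Set $\lambda=1+\ln(2/\delta)/\varepsilon$ and $b=2\lambda S$. Lemma 4.2 gives $M_\lambda\le2$, for either order of the two graphs. For positive $u,v$,
$$(u-v)_+\le u^\lambda v^{1-\lambda}.\tag{5}$$
Hence $\int(\mu-e^\varepsilon\mu')_+\le e^{-(\lambda-1)\varepsilon}M_\lambda\le\delta$. Lemma 4.1 gives the error bounds. ∎

By (3), the *squared* distance between feature vectors grows only linearly with the number of changed edges. This lets us remove $\delta$.

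**Theorem 4.4 (Pure DP).** There is an exponential-time scheme with error $O(\sqrt{\log n}/(\varepsilon D))$ that is $1$-joint $(\varepsilon,0)$-DP for every value of the seed.

*Proof.* Set $b=8\sqrt{\sigma n\ln n}/\varepsilon$ and fix $s$. Given the seed, let $f_G$ be the density of $w_s$ in Algorithm 1. Let $\operatorname{dist}(G,G')$ count the edges on which two graphs differ, and define
$$F_G(w)=\max_{G'}e^{-\varepsilon\operatorname{dist}(G,G')/2}f_{G'}(w),\qquad Z_G=\int F_G.$$
The maximum is over graphs with the same edges at $s$ as $G$. Output a sample from $F_G/Z_G$, independently for each $s$.

Changing an edge not incident to $s$ changes both $F_G$ and $Z_G$ by a factor of at most $e^{\varepsilon/2}$. This proves privacy.

For accuracy, take $\lambda=32\ln n/\varepsilon$. At most $n^{2m}$ graphs in the maximum lie at distance $m$ from $G$. For each of them, the squared feature distance is at most $\sigma nm$, by Lemma 3.1 and (3). Thus $a\le16m\ln n$ in Lemma 4.2. By (5),
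$$\begin{aligned}
\mathbb E_R[Z_G-1]
&\le\sum_{G'\ne G}\mathbb E_R\int\big(e^{-\varepsilon\operatorname{dist}(G,G')/2}f_{G'}-f_G\big)_+\\
&\le\sum_{m\ge1}n^{2m}\,n^{-16m}\,n^{8m}\le2n^{-6}.
\end{aligned}$$
Since $F_G\ge f_G$, the total variation distance between $F_G/Z_G$ and $f_G$ is at most $Z_G-1$. The squared decoding error is at most one, so replacing two outputs adds at most $4n^{-6}$ to its mean. Lemma 4.1 completes the proof. ∎

## 5 Lower Bounds for Arbitrary Embeddings

**Theorem 5.1.** Let $0\le\delta\le\varepsilon^2/n$.

1. If $n\ge CD^3$, every $t$-joint $(\varepsilon,\delta)$-DP scheme has error $\Omega(\eta_t)$.
2. If $n\ge CD$ and $\varepsilon\ge D^{-1/2}$, every $1$-joint $(\varepsilon,\delta)$-DP scheme has error $\Omega(\psi(n,D)/\varepsilon)$.

We hide random labels in edges just beyond a coalition's own. Each member's features encode these labels through a different row of a Hadamard matrix. Privacy limits what the coalition learns about a label, and orthogonality divides this information among the rows. For some member, the outputs therefore cannot distinguish a query correlated with that member's features from an independent query. An accurate embedding would distinguish them.

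### 5.1 The Hard Graphs

The parameters are a power of two $q\le D$, positive integers $J,Q$, and an integer $L$ that is either $0$ or at least $D$. Put
$$r=\lceil D/q\rceil,\qquad N=qrJ,\qquad L_1=\max\{L,1\},\qquad\kappa=\beta^2(1-\beta)/132.$$
Then $D\le qr\le2D$ and $DJ\le N\le2DJ$. We require
$$DJQL_1\le\kappa n.\tag{6}$$
Let $(\chi_s(g))_{s,g\in[q]}$ be a Hadamard matrix, so its entries are $\pm1$ and its rows are orthogonal.

A *unit* is a star with one *hub* and $L$ leaves. Its *carriers* are its leaves, or its hub if $L=0$. The *core* of the graph has the following parts.

- **Sources and relays.** There are sources $s^\tau$ and relays $(g,i,\tau)$, for $s,g\in[q]$, $i\in[r]$ and $\tau\in\{\pm1\}$. Source $s^\tau$ is adjacent to $(g,i,\tau\chi_s(g))$ for all $g,i$.
- **Blocks.** There are $N$ blocks, with $qJ$ assigned to each $i\in[r]$. Block $j$ contains units $(j,z,\tau)$, for $z\in[Q]$ and $\tau\in\{\pm1\}$.
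- **Spares.** Each pair $(g,i)$ owns $2J$ pairs of spare units.
- **Base.** A set $B$ of $D$ further nodes is adjacent to every other core node.

By (6), the number $n_0$ of core nodes satisfies
$$n_0\le5N+6NQ(L+1)\le44DJQL_1\le\beta^2(1-\beta)n/3.$$
The remaining nodes form a separate clique. All degrees are at least $D$.

A *labeling* $\ell$ gives each block a label $\ell_j=(g_j,z_j,x_j)\in[q]\times[Q]\times\{\pm1\}$. It determines a graph $G_\ell$ through two rules.

1. If block $j$ is assigned to $i$, join the hub of $(j,z_j,\tau)$ to relay $(g_j,i,\tau x_j)$, for both signs $\tau$.
2. If $m$ blocks use the pair $(g,i)$, attach its first $(2J-m)_+$ spare pairs. In each such pair, one hub is joined to $(g,i,+)$ and the other to $(g,i,-)$.

Call $\ell$ *good* if no pair $(g,i)$ is used by more than $2J$ blocks. Every relay then has exactly $2J$ attached hubs. Whether or not $\ell$ is good, changing one label changes at most eight edges, none incident to a source.

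Consider PPR started at a core node outside $B$ of degree at most $3D$. Two-step walks through $B$ give every other hub or leaf $v$ the value
$$p(v)\ge\frac{\beta^2(1-\beta)}{3n_0}\ge\frac1n.\tag{7}$$
The feature at such a node is therefore exactly $\ln(np(v))$.

Define $\theta_{s,z}(g,z',x)=\mathbf 1[z=z']\,x\,\chi_s(g)$. Although PPR and the logarithm are both nonlinear, the features encode these functions exactly.

**Lemma 5.2.** There is a number $\gamma=\Omega(\min\{1,J/D\})$ with the following property. For every good $\ell$ and every $s$, the features of $s^+$ in $G_\ell$ are constant on the carriers of each unit. Their value on $(j,z,+)$ minus their value on $(j,z,-)$ equals $\gamma\,\theta_{s,z}(\ell_j)$.

*Proof.* Call a relay *near* if it is adjacent to $s^+$, and *far* otherwise. A unit is near or far according to its relay, and *loose* if it has none. Partition the core into these classes: $\{s^+\}$, $\{s^-\}$, the other sources, $B$, the two kinds of relays, the three kinds of hubs, and the three kinds of leaves.

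The number of neighbors a node has in a given class depends only on its own class. Indeed, by orthogonality, each other source has $qr/2$ near neighbors and $qr/2$ far neighbors. Each relay is adjacent to $q-1$ other sources and $2J$ hubs. The remaining cases are immediate.

It follows that a walk step preserves vectors that are constant on classes. Hence $p_{s^+}$ is constant on classes. The neighbor counts, and thus the class values, do not depend on $\ell$ or $s$.

Let $u_S$ be the difference in $p_{s^+}(v)/d(v)$ between $s^+$ and $s^-$. Define $u_A,u_H,u_L$ likewise between near and far relays, hubs and leaves. The corresponding degrees are
$$d_S=qr+D,\quad d_A=q+2J+D,\quad d_H=1+L+D,\quad d_L=1+D.$$
When we subtract the PPR equations, the contributions of $B$ and the other sources cancel:
$$\begin{aligned}
d_Su_S&=1-\beta+\beta qr\,u_A,&d_Au_A&=\beta(u_S+2Ju_H),\\
d_Hu_H&=\beta(u_A+Lu_L),&d_Lu_L&=\beta u_H.
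\end{aligned}$$
The last equation is omitted if $L=0$. After division by the degrees, the system has the form $u=c+\beta Mu$, with $c\ge0$ and $M$ substochastic. Its solution is therefore nonnegative.

We have $d_S\le3D$ and $d_A\le4\max\{J,D\}$, and $d_H\le3L$ if $L>0$. Dropping nonnegative terms shows that the PPR value of a near carrier exceeds that of a far carrier by at least
$$\frac{\beta^3(1-\beta)}{36D\max\{J,D\}L_1}.$$
The $2NL_1$ far carriers have equal values, each at most $1/(2DJL_1)$. By (7), the gap between near and far features is
$$\gamma\ge\ln\Big(1+\frac{\beta^3(1-\beta)}{18}\min\{1,J/D\}\Big).$$

Finally, both units $(j,z,\pm)$ are loose if $z\ne z_j$. If $z=z_j$, one is near and the other far, and $(j,z,+)$ is near exactly when $x_j\chi_s(g_j)=1$. ∎

### 5.2 What a Coalition Learns

Fix a $t$-joint $(\varepsilon,\delta)$-DP scheme with $t\ge q$ and $\delta\le\varepsilon^2/n$. Draw $\ell$ uniformly, and let $W=(R,(w_{s^+})_{s\in[q]})$ be the coalition's view on $G_\ell$.

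For $s\in[q]$ and $\rho\in[0,1]$, define a *correlated query* $y\in\{\pm1\}^{N\times Q}$ as follows. Given $\ell$, its entries are independent of each other and of $W$, and $y_{jz}$ has mean $\rho\,\theta_{s,z}(\ell_j)$. Marginally, $y$ is uniform.

**Lemma 5.3.** There is an absolute constant $C_0$ such that, for some $s$, the mutual information in nats satisfies
$$I(y;W)\le C_0\,\frac{\rho^2\varepsilon^2N}{qQ}.$$

*Proof.* Put $m^j_{s,z}=\mathbb E[\theta_{s,z}(\ell_j)\mid W,\ell_{-j}]$, where $\ell_{-j}$ denotes the other labels. Given $(W,\ell_{-j})$, the row $y_j$ has density $1+\rho\sum_zy_{jz}m^j_{s,z}$ relative to the uniform law.

The rows of $y$ are independent, and the rows before $j$ are generated from $\ell_{-j}$ using independent coins. The chain rule, data processing and the inequality $\mathrm{KL}\le\chi^2$ give
$$I(y;W)\le\sum_jI(y_j;W,\ell_{-j})\le\rho^2\sum_{j,z}\mathbb E(m^j_{s,z})^2.\tag{8}$$

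Fix $j$ and $\ell_{-j}$. Let $\mu_l$ be the law of $W$ when $\ell_j=l$, let $\bar\mu$ be the average of these laws, and put $f_l=d\mu_l/d\bar\mu$. By group privacy, $\mu_l$ and $\bar\mu$ are $(8\varepsilon,\delta_1)$-close, where $\delta_1=8e^8\delta$. Let $\tilde f_l$ be $f_l$ clipped to $[e^{-8\varepsilon},e^{8\varepsilon}]$. Closeness gives $\mathbb E_{\bar\mu}|f_l-\tilde f_l|\le2\delta_1$.

Each $\theta_{s,z}$ has mean zero, so Bayes' rule gives $m^j_{s,z}=m'_{s,z}+m''_{s,z}$, where
$$m'_{s,z}=\operatorname{avg}_l\theta_{s,z}(l)(\tilde f_l-1),\qquad
m''_{s,z}=\operatorname{avg}_l\theta_{s,z}(l)(f_l-\tilde f_l).$$
The functions $\sqrt Q\,\theta_{s,z}$ are orthonormal under the uniform law on labels. Bessel's inequality yields
$$\sum_{s,z}(m'_{s,z})^2\le(e^{8\varepsilon}-1)^2/Q.$$

Next put $\zeta=\operatorname{avg}_l|f_l-\tilde f_l|$, so that $\zeta\le\operatorname{avg}_l|f_l-1|\le2$. Since $\sum_z|\theta_{s,z}(l)|=1$, we have $\sum_z|m''_{s,z}|\le\zeta$. Thus $\sum_{s,z}(m''_{s,z})^2\le2q\zeta$. Combining the two estimates,
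$$\sum_{s,z}\mathbb E(m^j_{s,z})^2\le\frac{2(e^{8\varepsilon}-1)^2}Q+8q\delta_1\le\frac{C_0\varepsilon^2}Q.$$
The last step uses $\varepsilon\le1$, $\delta\le\varepsilon^2/n$ and $qQ\le n$. Sum over $j$, choose the $s$ with the smallest total, and apply (8). ∎

### 5.3 From Information to Error

**Lemma 5.4.** There are absolute integer constants $D_0,Q_0$ with the following property. Suppose that (6) holds, $D\ge D_0$, $Q\ge Q_0$, and either $q=1$ or $J\ge D$. Then the scheme of Section 5.2 has error
$$\Omega\left(\min\Big\{1,\frac JD\Big\}\cdot\frac{DJL_1}n\cdot\min\Big\{1,\frac1\varepsilon\sqrt{\frac{qQ}{DJ}}\Big\}\right).$$

*Proof.* Let $\eta$ be the error. We first turn queries into graphs.

Fix a node $v_0$ outside the core. For $y\in\{\pm1\}^{N\times Q}$, let $G^y$ consist of two disjoint cliques. One contains $v_0$ and the $NQL_1$ carriers of the units $(j,z,y_{jz})$. The other contains all remaining nodes. Both cliques have more than $D$ nodes.

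In $G^y$, each selected carrier has PPR value at least $\beta(1-\beta)/n_0\ge3/n$ from $v_0$. Its feature is therefore a number $\gamma'\ge1$ that does not depend on the carrier or on $y$. For good $\ell$, Lemma 5.2 gives
$$K(G_\ell,s^+;G^y,v_0)-K(G_\ell,s^+;G^{-y},v_0)=\frac{\gamma\gamma'L_1}n\,X,
\qquad X=\sum_{j,z}y_{jz}\theta_{s,z}(\ell_j).$$
Anyone who holds $(W,y)$ can run the scheme on $G^y$ and $G^{-y}$ with the public seed. Decoding gives an estimate $\hat X$ whose root-mean-square error is at most $2\eta n/(\gamma L_1)$, for every good $\ell$ and every $y$.

Choose
$$\rho=\min\Big\{1,\frac1\varepsilon\sqrt{\frac{qQ}{50C_0N}}\Big\},$$
and take $s$ from Lemma 5.3. Then $I(y;W)\le1/50$. By Pinsker's inequality, replacing the correlated query by an independent uniform query changes the law of $(W,y)$ by at most $1/10$ in total variation.

Suppose that $2\eta n/(\gamma L_1)\le\rho N/13$. We show that the test $\hat X>\rho N/2$ distinguishes the two cases too well. Given $\ell$, the variable $X$ is a sum of $N$ independent signs. Its mean is $\rho N$ for a correlated query and $0$ for an independent one. In either case, the test can fail only through one of three events.

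- **The labeling is not good.** This is impossible if $q=1$. Otherwise each pair $(g,i)$ is used by a binomial number of blocks with mean $J\ge D$. A Chernoff bound gives probability at most $2De^{-D/3}\le1/10$.
- **$X$ is at least $\rho N/4$ from its mean.** Taking $D_0=160$ and $Q_0\ge8000C_0$ ensures $\rho^2N\ge160$. Chebyshev's inequality gives probability at most $1/10$.
- **The labeling is good and $|\hat X-X|\ge\rho N/4$.** This has probability at most $16/169<1/10$.

The test thus accepts a correlated query with probability at least $0.7$ and an independent query with probability at most $0.3$. This contradicts the total variation bound. Hence $\eta>\gamma L_1\rho N/(26n)$, which proves the lemma. ∎

*Proof of Theorem 5.1.* Put $n'=\kappa n/Q_0=\Theta(n)$, and first suppose $D\ge D_0$.

If $n'\ge D^3$, apply Lemma 5.4 with
$$(J,Q,L)=(D,\ Q_0,\ \lfloor n'/D^2\rfloor),$$
and with $q$ the largest power of two not exceeding $\min\{t,D\}$. The result is $\Omega(\eta_t)$. This proves part 1, and part 2 in this range.

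For the rest of part 2, take $q=1$ and the following parameters. Each choice satisfies (6) and $Q\ge Q_0$.

| Range | $(J,Q,L)$ | Order of the bound in Lemma 5.4 |
|---|---|---|
| $D^2\le n'<D^3$ | $(\lfloor n'/D^2\rfloor,\ Q_0,\ D)$ | $\frac n{D^3}\min\{1,\frac{\sqrt D}{\varepsilon\sqrt n}\}$ |
| $D^2\le n'<D^3$ | $(D,\ \lfloor\kappa n/D^2\rfloor,\ 0)$ | $\frac{D^2}n\min\{1,\frac{\sqrt n}{\varepsilon D^2}\}$ |
| $D\le n'<D^2$ | $(\lfloor n'/D\rfloor,\ Q_0,\ 0)$ | $\frac n{D^2}\min\{1,\frac1{\varepsilon\sqrt n}\}$ |

Since $\varepsilon\ge D^{-1/2}$, each minimum is within a constant factor of its second argument. The three bounds are therefore of order $\sqrt n/(\varepsilon D^{5/2})$, $1/(\varepsilon\sqrt n)$ and $\sqrt n/(\varepsilon D^2)$. Together they give $\Omega(\psi(n,D)/\varepsilon)$.

Finally, if $D<D_0$, a large $C$ ensures $n'\ge D_0^3$. Graphs of minimum degree at least $D_0$ are admissible inputs, so the first construction applies with a constant loss. ∎

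## 6 A Lower Bound on a Single Graph

The next result assumes neither a public seed nor comparability across runs. It applies to every way of publishing the similarities of one graph.

**Theorem 6.1.** Let $n\ge CD^2$ and $0\le\delta\le\varepsilon^2/n$. Suppose an edge-level $(\varepsilon,\delta)$-DP algorithm outputs a matrix $\hat K$. Then, for some graph $G$ of minimum degree at least $D$ and some $s\ne s'$,
$$\Big(\mathbb E\big[(\hat K_{ss'}-K(G,s;G,s'))^2\big]\Big)^{1/2}=\Omega\big(\min\{1,1/\sqrt{\varepsilon D}\}\big).$$

The proof is in Appendix A. It uses the sources of Section 5.1 as queries about the edges of one other node.

## 7 Conclusion

On sparse graphs, the optimal error of private PPR embeddings depends on the minimum degree and the coalition size, with no polynomial dependence on $n$. The square-root cost of collusion is necessary, and it stops growing at $D$ users.

**Limitations.** Our pure-DP algorithm is inefficient and covers only $t=1$. Theorem 5.1 uses accuracy across graphs, and we do not determine the joint-DP rate when both runs must use the same graph. Theorem 6.1 differs from our upper bound by a factor $1/\sqrt\varepsilon$, in addition to the logarithm. We did not optimize the dependence on $\alpha$. Our results concern similarities and make no claim about classification accuracy.

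## Appendix A: Proof of Theorem 6.1

As in the proof of Theorem 5.1, we may assume that $D$ exceeds a large constant. We may also assume $\varepsilon D\ge1$, since increasing $\varepsilon$ weakens the privacy requirement.

Use the construction of Section 5.1 with $Q=1$, $L=0$ and $J=\lfloor\kappa n/D\rfloor$. Let $q$ be the largest power of two not exceeding $\varepsilon D$. Then $r\le3/\varepsilon$, and we can make $J/D$ as large as needed by increasing $C$.

Fix a good labeling and call its graph $G_0$. Let $v_*$ be the hub of an unattached spare unit. For $x\in\{\pm1\}^q$, obtain $G_x$ by joining $v_*$ to all relays $(g,i,x_g)$. This adds at most $2D$ edges.

In these graphs, and in the intermediate graphs obtained by adding the edges one at a time, relay degrees lie in $[2J,5J]$. Nodes of $B$ have degree at least $2DJ$. In particular, every neighbor of a source or hub has degree at least $2J$.

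**Step 1: the features of $v_*$ encode $x$.** Let $p$ be the PPR vector of $v_*$ in $G_x$. By (1), sources have value at most $1/(2J)$ and relays have value at most $1/D$. The set $B$ contributes the same amount, at most $1/(DJ)$, to every relay and hub. Attached hubs therefore have value at most $2/(DJ)$.

A relay adjacent to $v_*$ has value at least $\beta(1-\beta)/(3D)$. Any other relay has value at most
$$\frac q{2JD}+2J\cdot\frac2{D^2J}+\frac1{DJ}\le\frac2J+\frac4{D^2}.$$
So the value of a hub attached to $(g,i,x_g)$ exceeds that of a hub attached to $(g,i,-x_g)$ by at least
$$\frac\beta{DJ}\Big(\frac{\beta(1-\beta)}{15}-\frac DJ-\frac2D\Big)=\Omega\Big(\frac1{DJ}\Big).$$
By (7) and the upper bound $2/(DJ)$, their features differ by $\Omega(1)$. Define
$$u_g=\frac1n\sum_{i,\tau}\tau\sum_v\phi^{G_x}_{v_*}(v),$$
where the inner sum is over the $2J$ hubs attached to $(g,i,\tau)$ in $G_0$. Then
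$$x_gu_g\ge\Omega(Jr/n)=\Omega(1/q).\tag{9}$$

**Step 2: similarities give Hadamard queries.** The partition in Lemma 5.2 also applies to $s^-$, with near and far exchanged. Hence $\phi^{G_0}_{s^+}-\phi^{G_0}_{s^-}$ equals $\gamma\tau\chi_s(g)$ on the hubs attached to $(g,i,\tau)$, where $\gamma=\Omega(1)$. Elsewhere it vanishes, except on the relays and on $s^\pm$. There are at most $6D$ exceptional nodes.

By (1) and (2), each edge added at $v_*$ changes $p_{s^\pm}$ by at most $1/(\alpha DJ)$ in $\ell_1$. By (3),
$$\|\phi^{G_x}_{s^\pm}-\phi^{G_0}_{s^\pm}\|_2^2\le2n/(\alpha J).$$
Write $K_x$ for similarities within $G_x$. Cauchy–Schwarz gives
$$\Big|K_x(v_*,s^+)-K_x(v_*,s^-)-\gamma\sum_g\chi_s(g)u_g\Big|\le\omega,
\qquad\omega=2\sqrt{\frac2{\alpha J}}+\frac{6D\ln^2n}n.$$
Since $q\le D$ and $n\ge CD^2$, the product $\omega\sqrt q$ tends to zero uniformly as $C$ grows.

**Step 3: reconstruction.** Let $\eta$ bound the root-mean-square error of every off-diagonal entry of $\hat K$. Put
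$$\hat u_g=\frac1{\gamma q}\sum_s\chi_s(g)\big(\hat K_{v_*s^+}-\hat K_{v_*s^-}\big).$$
By orthogonality, for every $x$,
$$\sum_g\mathbb E(\hat u_g-u_g)^2\le(2\eta+\omega)^2/\gamma^2.\tag{10}$$

Now draw $x$ uniformly. Flipping $x_g$ changes $2r\le6/\varepsilon$ edges. By group privacy, the two output laws are $(6,1/2)$-close for large $n$. Any guess of $x_g$, including the sign of $\hat u_g$, is therefore wrong with probability at least $e^{-6}/4$.

By (9), a wrong sign contributes $\Omega(1/q^2)$ to the squared error. The left side of (10), averaged over $x$, is thus $\Omega(1/q)$. For large $C$ the term $\omega$ is negligible, and so $\eta=\Omega(1/\sqrt q)=\Omega(1/\sqrt{\varepsilon D})$. ∎
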